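\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\ii}{\sqrt{-1}\,}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\parthead}[1]{\bigskip\bigskip\noindent{\Large #1}\par}

\begin{document}
\title{\bf Lower Bounds for Approximate Computations with Cauchy and Vandermonde Matrices and for Their Preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate polynomial evaluation, interpolation, and computations with Cauchy matrices have nearly linear time algorithms. We bound the room that is left for their acceleration. Our lower bounds apply to straight-line programs over $\mathbb C$ with any depth, any constants, and free preprocessing of the knots. They hold with high probability for $n$ knots obtained by a small random perturbation of equally spaced points of a circle, where $n$ is a large power of 2.

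On the unit circle the matrices are well-conditioned. There $p$ bits of normwise accuracy, for large $p\le n$, require $\Omega(n\log p/\log\log p)$ knot-dependent multiplications if the wiring of the program is independent of the knots, even when all knot-independent linear maps are free. For evaluation, $O(n\log p)$ such multiplications suffice. With arbitrary wiring, the same lower bound holds for the number of operations if $p\ge\log^2n$.

On the circle of radius $1/2$, every left preconditioner that reduces the condition number $\kappa$ to $\kappa^{1-\epsilon}$, for a fixed $\epsilon>0$, costs $\Omega(n\log n/\log\log n)$ operations per application. Consequently interpolation and transposed evaluation cost that much even if the error may be half the norm of the output. In this error measure, Pan's $O(n\log^2n)$ bound for transposed CV matrices can be improved at most by a factor of order $\log n\log\log n$.
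\end{abstract}

\section{Introduction}

\subsection{The background and the new bounds}

Pan \cite{P15} reduced multipoint polynomial evaluation and interpolation to computations with {\em CV matrices}, that is, Cauchy matrices $(\frac1{s_i-t_j})$ whose knots $t_j$ are equally spaced on the unit circle. He approximated these matrices by hierarchically semiseparable (HSS) matrices of an extended type and applied the Fast Multipole Method (FMM). For a tolerance $\xi=n^{-O(1)}$, his Theorem 6.3 bounds by $O(n\log^2n)$ the cost of multiplying an $n\times n$ CV matrix or its transpose by a vector. Under a regularity assumption it bounds the cost of solving a linear system by $O(n\log^3n)$. His concluding section suggests that one logarithm can be removed from the former bound.

Can all the logarithms be removed? Lower bounds for exact computation do not answer this, because the FMM gains its speed by replacing a matrix with a nearby one. One must show that {\em every} matrix in a neighborhood of the input is expensive.

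Two error measures occur in \cite{P15}. Its matrix approximations are {\em normwise}, so that the error in $M{\bf u}$ is compared with $\|M\|\,\|{\bf u}\|$. Its cost functions are {\em output-relative}, so that the error is compared with $\|M{\bf u}\|$. We treat both. In all our results $n$ is a large power of 2, and the knots are $n$ equally spaced points of a circle, each moved at random along the circle by at most $1/16$ of the spacing. Programs do not branch on the vector ${\bf u}$, but their depth and constants are unrestricted, and the knots are preprocessed for free. Write $p=\log(1/\xi)$, and assume that $p$ is large and $p\le n$ in the first two items below. The following lower bounds hold with probability at least $1-2^{-n}$.

\begin{itemize}
\item {\em Fixed wiring} (Theorem \ref{thwell}(i)). On the unit circle our Vandermonde and CV matrices have condition numbers at most 6. To apply them or their inverses with normwise error $\xi$, a program whose wiring is independent of the knots needs $\Omega(n\log p/\log\log p)$ knot-dependent multiplications, even if all other linear operations are free. For $\xi=1/n$ this is $\Omega(n\log\log n/\log\log\log n)$. For multiplication by the matrices themselves, the bound is sharp up to the factor $\log\log p$ (Theorem \ref{thupper}).

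\item {\em Arbitrary wiring} (Theorem \ref{thwell}(ii)). If the entire program is tailored to the knots, it needs $\Omega(n\log p/\log\log p)$ operations for $p\ge\log^2n$. Its cost is superlinear as soon as $p/\log n\to\infty$.

\item {\em Preconditioners} (Theorem \ref{thprec}). On the circle of radius $1/2$ the condition number $\kappa$ has order $2^n$. For a fixed $\epsilon>0$, every left preconditioner that reduces it to $\kappa^{1-\epsilon}$ costs $\Omega(n\log n/\log\log n)$ operations per application. The same holds for positive definite preconditioners of the positive definite scaled Cauchy matrix $(\frac1{1-s_i\bar s_j})$.

\item {\em Output-relative error} (Corollary \ref{corel}). For the latter knots, solving the Vandermonde or CV linear system and multiplying by the transposed matrix both cost $\Omega(n\log n/\log\log n)$ operations for every $\xi\le1/2$.
\end{itemize}

Thus, for transposed CV matrices and in the error measure in which Pan states his bounds, the suggested estimate $O(n\log n)$ would be optimal up to a factor of $\log\log n$. Together with a recent upper bound for the discrete Fourier transform (DFT) from the preprint \cite{O26}, the last item also shows that, for these knots and this error measure, evaluation is asymptotically cheaper than both interpolation and transposed evaluation (Corollary \ref{cosep}). All our bounds are asymptotic, and their thresholds are far beyond practical sizes and precisions.

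\subsection{Earlier work and our method}

Strassen \cite{S73} proved the bound $\Omega(n\log n)$ for exact evaluation and interpolation when the knots are inputs and work on them is charged. Morgenstern's determinant bound \cite{M73} permits preprocessing and small perturbations, but requires bounded constants. The closest predecessor of our work is the paper of Shoup and Smolensky \cite{SS96}. They found fixed knots at which exact evaluation and interpolation by circuits of depth $d$ require size $\Omega(n\log n/\log(2+d/\log n))$. We borrow their idea of comparing the number of independent products formed from a matrix with the number of monomials in the constants of a circuit. See \cite{KV19} and \cite{N26} for later developments of that idea.

In 2026, lower bounds $\Omega(n\sqrt{\log n})$ in unrestricted depth were announced for Fourier matrices and Kronecker powers. They rest on a theorem of an OpenAI preprint; see Tomar \cite{T26} for an account. Unlike ours, those matrices are explicit. The errors allowed in the statements reported in \cite{T26} are sparse or of low rank, rather than small in norm. We do not use these bounds, and in our first result the DFT is free.

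On the algorithmic side, local approximation has been combined with fast polynomial arithmetic in \cite{PRT92}, \cite{R99}, and \cite{M21}. Our Theorem \ref{thupper} is a simple variant of these methods, included for comparison. The negative results on structured preconditioning that we know of, such as \cite{ST00}, confine the preconditioner to a prescribed matrix class. We restrict only its cost.

Our proof has three steps. First, every minor of a matrix computed by a linear circuit is affine in each constant of the circuit, whatever the depth. This classical fact (cf.\ \cite{L73}) limits the number of independent products of minors. By counting dimensions we obtain a polynomial that vanishes {\em to order $n$} on all matrices computed by a given small circuit, but does not vanish at some permutation matrix. Auxiliary polynomials with high-order zeros are familiar from Diophantine approximation and from the method of multiplicities \cite{DKSS13}. Here they turn an error $\xi$ into a value of about $\xi^n$, which is what lets us work with few bits of accuracy.

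Second, a properly scaled CV matrix becomes a permutation matrix when its knots $s_i$ land on the knots $t_j$ in a permuted order. Our knots never move that far, but the matrix depends on them analytically and with controlled growth. We deduce that the auxiliary polynomial is rarely tiny at our matrices.

Third, we show that a weak preconditioner of an ill-conditioned Vandermonde matrix yields a very accurate approximation of a smaller well-conditioned one, to which the first two steps apply.

\subsection{Organization of the paper}

Part I (Sections \ref{sdef} and \ref{smat}) contains definitions, auxiliary results, and our input matrices. In Part II (Sections \ref{sord} and \ref{smiss}) we introduce the order of a matrix set and prove that a set of small order rarely approximates an interpolation matrix. Part III (Sections \ref{swell} and \ref{sill}) contains the lower bounds. From Part II it uses only Lemmas \ref{lesch} and \ref{leclos} and Corollary \ref{comiss}. In Part IV (Sections \ref{supper} and \ref{sconc}) we compare them with upper bounds and list the remaining gaps.

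\parthead{PART I: BACKGROUND}

\section{Definitions and auxiliary results}\label{sdef}

\subsection{Matrices and minors}

Throughout, $n$ is a power of 2, indices start at 0, and $\log=\log_2$. For $x\ge16$ write
$$\lambda(x)=\log x/\log\log x.$$
This function increases, and $\lambda(\sqrt x)\ge\lambda(x)/2$ for $x\ge256$.

We write $\|A\|$ for the spectral norm, $\kappa(A)=\|A\|\,\|A^{-1}\|$ for the condition number, and $\nu(A)\le\|A\|$ for the largest Euclidean norm of a row. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. The unitary DFT matrix is $\Omega_n=n^{-1/2}(\omega^{ij})_{i,j=0}^{n-1}$, where $\omega=\exp(2\pi\ii/n)$.

The {\em minors} of $A$ are the determinants of its submatrices $A(\cI,\cJ)$ with $|\cI|=|\cJ|$. They include the empty minor, which equals 1. Hadamard's inequality and the Laplace expansion give
\begin{equation}\label{eqhad}
|\det A(\cI,\cJ)|\le\nu(A)^{|\cI|},
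\end{equation}
\begin{equation}\label{eqsum}
\det(A+E)(\cS,\mathcal T)=\sum_{\substack{\cI\subseteq\cS,\ \cJ\subseteq\mathcal T\\|\cI|=|\cJ|}}\pm\det E(\cI,\cJ)\,\det A(\cS\setminus\cI,\mathcal T\setminus\cJ),
\end{equation}
where the signs depend only on the index sets.

\subsection{Interpolation and small values of polynomials}

\begin{fact}\label{fahg} (The Hermite--Genocchi formula; see \cite{dB05}.)
Let $\phi$ be a smooth vector function of a real variable. Its divided difference $\phi[\zeta_0,\dots,\zeta_a]$ at real nodes, which need not be distinct, equals $1/a!$ times the mean of $\phi^{(a)}$ with respect to a probability measure on the convex hull of the nodes. The Hermite interpolant at $\zeta_0,\dots,\zeta_{d-1}$ is $\sum_{a<d}\phi[\zeta_0,\dots,\zeta_a]\prod_{j<a}(z-\zeta_j)$. Its error at a real point $z$ is $\phi[\zeta_0,\dots,\zeta_{d-1},z]\prod_{j<d}(z-\zeta_j)$.
\end{fact}

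The next lemma is a standard estimate of Remez type.

\begin{lemma}\label{lesmall}
Let $Q$ be a complex polynomial in $n$ variables, of degree at most $d\ge1$ in each, and let $b\ne0$ be one of its coefficients. If ${\bf z}$ is uniform in $[0,1]^n$ and $\theta>0$, then $|Q({\bf z})|\le\theta|b|$ with probability at most $5^n\theta^{1/(2d)}$.
\end{lemma}

\begin{proof}
By Markov's inequality it is enough to show that the mean of $|b/Q|^{1/(2d)}$ is at most $5^n$. Let $n=1$ and $Q(z)=c\prod_j(z-\zeta_j)$. Then $|b|\le|c|\prod_j(1+|\zeta_j|)$, and so
$$|b/Q(z)|\le\prod_j\big(1+2/|z-\zeta_j|\big)\quad\text{for }0\le z\le1.$$
The square root of each factor has integral at most $1+\sqrt2\int_{-1/2}^{1/2}|z|^{-1/2}dz=5$. There are at most $d$ factors, and H\"older's inequality gives the claim.

For $n>1$ expand $Q$ in powers of the last variable. Then $b$ is a coefficient of one of the resulting polynomials $Q_j$ in the other variables. Wherever $Q_j\neq0$, integration in the last variable yields at most $5|b/Q_j|^{1/(2d)}$. Apply induction to $Q_j$.
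\end{proof}

\subsection{Programs, schemes, and cost functions}

A {\em program} is a sequence of operations $+,-,\times,/$ on the coordinates of a vector ${\bf u}\in\mathbb C^n$, arbitrary complex constants, and earlier results. It designates $n$ of these values as its output $f({\bf u})$. An input is {\em admissible} if it causes no division by zero. We assume that admissible inputs exist, so that they form a dense connected open set. The {\em wiring} of a program is its description without the values of its constants.

\begin{definition} (Cf.\ \cite[Definition 4.3]{P15}.)
For an $n\times n$ matrix $M$, let $\alpha_\xi(M)$ be the least number of operations in a program such that $\|f({\bf u})-M{\bf u}\|\le\xi\|M{\bf u}\|$ for all admissible ${\bf u}$. Define $\bar\alpha_\xi(M)\le\alpha_\xi(M)$ in the same way with the error bound $\xi\|M\|\,\|{\bf u}\|$. Write $\beta_\xi(M)=\alpha_\xi(M^{-1})$ and $\alpha(M)=\alpha_0(M)$.
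\end{definition}

Here both the wiring and the constants may depend on $M$ in any way. The next model charges for much less.

\begin{definition}
A {\em scheme with $t$ parameters} is a matrix function
$$A({\bf w})=A_0+A_1(I-WA_2)^{-1}WA_3,\qquad W=\diag({\bf w}),\quad{\bf w}\in\mathbb C^t,$$
where $A_0,A_1,A_2,A_3$ are fixed matrices of sizes $n\times n$, $n\times t$, $t\times t$, and $t\times n$, and $A_2$ is strictly lower triangular. The scheme {\em realizes} all the matrices $A({\bf w})$.
\end{definition}

In other words, a scheme performs $t$ successive multiplications by adjustable constants, whose results satisfy ${\bf z}=W(A_3{\bf u}+A_2{\bf z})$, and outputs $A_0{\bf u}+A_1{\bf z}$. Fixed linear maps are free before, between, and after these multiplications. For example, multiplication by an HSS or FMM representation with a fixed partition and fixed rank bounds is a scheme. It remains one after any transformation of matrix structure \cite{P90} by knot-independent multipliers.

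\begin{lemma}\label{lelin}
(i) If a program with $N$ operations satisfies $\|f({\bf u})\|\le c\|{\bf u}\|$ for some $c$ and all admissible ${\bf u}$, then $f({\bf u})=A{\bf u}$ for a matrix $A$. This matrix is realized by a scheme with $2N$ parameters that depends only on the wiring.

(ii) If $16\le x\le n$ and $N\le n\log x$, then at most $2^{6n\log n\log x}$ such schemes serve all programs with at most $N$ operations.
\end{lemma}

\begin{proof}
On a complex line through an admissible point, each coordinate of $f$ is a rational function with no poles and at most linear growth, and hence is affine. So the second derivatives of $f$ vanish and $f$ is affine. The bound near 0 makes it linear. Differentiate the program at one admissible point. The differential of each result is a linear combination of the differentials of its two operands, and constants have differential 0. Taking the two coefficients of each combination as parameters proves (i).

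Pad shorter programs to length $N$. Each operand and each output is an input, a result, or a constant. Hence there are at most $(n+N+1)^{2N+n}\le(n^2)^{3n\log x}$ schemes.
\end{proof}

\section{Matrices with perturbed equally spaced knots}\label{smat}

For real $z$ define the row vector
$$\ell(z)=n^{-1/2}\big(\exp(2\pi\ii jz/n)\big)_{j=0}^{n-1}\,\Omega_n^H.$$
For ${\bf y}\in\mathbb R^n$ let $L({\bf y})=L_n({\bf y})$ be the {\em interpolation matrix} with rows $\ell(i+y_i)$, $i=0,\dots,n-1$. It maps the values of a polynomial of degree less than $n$ at the $n$th roots of unity to its values at the points $\hat s_i=\exp(2\pi\ii(i+y_i)/n)$.

The vector $\ell(j)$ is the $j$th row of the identity matrix. Furthermore $\|\ell(z)\|=1$ and $\ell'(z)=\ell(z)D$ for $D=\Omega_n\diag(2\pi\ii j/n)_j\,\Omega_n^H$, where $\|D\|\le2\pi$. By Taylor's formula $L({\bf y})=\sum_{a\ge0}\diag({\bf y})^aD^a/a!$. Therefore
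\begin{equation}\label{eqder}
\|\ell^{(a)}(z)\|\le(2\pi)^a,\qquad\|L({\bf y})-I\|\le\exp(2\pi\max_i|y_i|)-1.
\end{equation}

\begin{definition}\label{defknots}
Fix a radius $r$ with $1/2\le r\le1$, and write $K=r^{-n}$. Let ${\bf y}$ be uniformly distributed in $[-\frac1{16},\frac1{16}]^n$ and let $s_i=r\hat s_i$. With $f_0=\exp(\pi\ii/n)$, define the $n\times n$ matrices
$$V=(s_i^j)_{i,j},\qquad C=\Big(\frac1{s_i-f_0\omega^j}\Big)_{i,j},\qquad\text{and, for }r<1,\quad S=\Big(\frac1{1-s_i\bar s_j}\Big)_{i,j}.$$
\end{definition}

Thus $V$ is a Vandermonde matrix, $C$ is a CV matrix, and $S$ is a Hermitian row-scaled Cauchy matrix. Write $\hat V=L({\bf y})\Omega_n=n^{-1/2}(\hat s_i^j)_{i,j}$, $R=\diag(r^j)_j$, and $\Delta=n^{-1/2}\diag(s_i^n+1)_i$. Lagrange's formula \cite[equation (3.2)]{P15} gives the second of the factorizations
\begin{equation}\label{eqfac}
V=\sqrt n\,\hat VR=\Delta CU,\qquad U=f_0^{1-n}\diag(\omega^j)_j\,\Omega_n\diag(f_0^j)_j.
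\end{equation}
The matrix $U$ is unitary and does not depend on ${\bf y}$.

\begin{lemma}\label{lecond}
For every ${\bf y}$ in Definition \ref{defknots}, the singular values of $L({\bf y})$ and $\hat V$ lie in $[\frac12,\frac32]$, and
$$\kappa(\Delta)\le2,\qquad K/6\le\kappa(V)\le3K,\qquad K/12\le\kappa(C)\le6K.$$
If $K\ge2$, then $VV^H\preceq S\preceq13\,VV^H$.
\end{lemma}

\begin{proof}
The first claim follows from (\ref{eqder}) because $e^{\pi/8}-1<1/2$. The numbers $s_i^n$ have positive real parts, so $1\le|s_i^n+1|\le2$. Together with $\kappa(R)=rK$ and (\ref{eqfac}), this bounds the condition numbers. Finally $S=\sum_{a\ge0}\Lambda^aVV^H(\Lambda^H)^a$ for $\Lambda=\diag(s_i^n)_i$. The terms with $a\ge1$ have total norm at most $\frac{9n}4\cdot\frac43K^{-2}=3nK^{-2}$, whereas $VV^H\succeq\frac n4K^{-2}I$.
\end{proof}

\parthead{PART II: MATRIX SETS OF SMALL ORDER}

\section{The order of a matrix set}\label{sord}

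\subsection{The definition and closure properties}

A polynomial is {\em multiaffine} if it has degree at most 1 in each variable.

\begin{definition}\label{deford}
A set $\cY$ of $n\times n$ matrices has {\em order at most $t$} if there are multiaffine polynomials $\Psi_{\cI,\cJ}$ in at most $t$ variables with the following property. For every $A\in\cY$ there are a complex vector ${\bf w}$ and a scalar $c$ such that
$$\det A(\cI,\cJ)=c\,\Psi_{\cI,\cJ}({\bf w})\quad\text{whenever }|\cI|=|\cJ|\ge0.$$
\end{definition}

\begin{lemma}\label{lesch}
The matrices realized by a scheme with $t$ parameters form a set of order at most $t$.
\end{lemma}

\begin{proof}
Since $\det(I-WA_2)=1$, the Schur complement formula gives
$$\det A({\bf w})(\cI,\cJ)=\det\begin{pmatrix}I-WA_2&-WA_3(.,\cJ)\\A_1(\cI,.)&A_0(\cI,\cJ)\end{pmatrix}.$$
Each parameter occurs in just one row on the right, and occurs there affinely.
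\end{proof}

\begin{lemma}\label{leclos}
Let $A$ range over a set of $n\times n$ matrices of order at most $t$. Omit the matrices for which an inverse below does not exist.

(i) Each of the sets $\{A^T\}$, $\{A^{-1}\}$, and $\{XAZ\}$, for fixed $n\times n$ matrices $X$ and $Z$, has order at most $t$.

(ii) Each of the sets $\{\Lambda A\}$ and $\{A\Lambda\}$, where $\Lambda$ ranges over all diagonal matrices, has order at most $t+n$.

(iii) The set $\{A^HA\}$ has order at most $2t$.

(iv) For fixed $n\times m$ matrices $X$ and $Z$, the set $\{(X^TAX)^{-1}X^TAZ\}$ of $m\times m$ matrices has order at most $t$.
\end{lemma}

\begin{proof}
(i) Transposition permutes the minors. By Jacobi's identity, inversion permutes them, changes fixed signs, and divides all of them by $\det A$. By the Cauchy--Binet formula, the minors of $XAZ$ are fixed linear combinations of those of $A$.

(ii) Each minor is multiplied by a product of distinct diagonal entries of $\Lambda$. Take these entries as $n$ new variables.

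(iii) The minors of $A^HA$ are $|c|^2\sum_{\mathcal T}\overline{\Psi_{\mathcal T,\cI}({\bf w})}\,\Psi_{\mathcal T,\cJ}({\bf w})$. These sums are multiaffine in $(\bar{\bf w},{\bf w})$.

(iv) Let $\Gamma=X^TAX$ and $H=\Gamma^{-1}X^TAZ$. Up to fixed signs, the minors of $H$ are the $m\times m$ minors of $(I~|~H)=\Gamma^{-1}X^TA(X~|~Z)$. These are fixed linear combinations of the minors of $A$, all divided by $\det\Gamma$.
\end{proof}

\subsection{A polynomial that is tiny near a set of small order}

Let $q=2^k\le n$. Divide $\{0,\dots,n-1\}$ into {\em windows} of $q$ consecutive indices. Call a permutation $\tau$ {\em local} if it maps each window onto itself. Let $I_\tau$ be the permutation matrix whose $i$th row is $\ell(\tau(i))$.

\begin{theorem}\label{thaux}
Let $k\ge32$ and $q=2^k\le n$. Let $\cY$ be a set of $n\times n$ matrices of order at most $t=nk/(3\log k)$. Then there is a polynomial $F$ in the entries of an $n\times n$ matrix such that

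(i) $F$ has degree at most $k$ in the entries of each row, and $|F(A)|\le q^n\nu(A)^{kn/2}$ for all $A$;

(ii) $|F(I_\tau)|=1$ for some local permutation $\tau$;

(iii) $|F(A+E)|\le(q^3\nu(E))^n$ whenever $A\in\cY$, $\nu(A)\le2$, and $\nu(E)\le1$.
\end{theorem}

\begin{proof}
For $l=1,\dots,k$, let $\cS_l$ be the set of the $n/2$ indices whose $l$th lowest binary digit is 1. For each local permutation $\tau$ write
$$F_\tau(A)=\prod_{l=1}^k\det A(\cS_l,\tau(\cS_l)).$$
Clearly $F_\tau(I_\tau)=\pm1$. If $\tau'$ is local and $F_\tau(I_{\tau'})\ne0$, then $\tau^{-1}\tau'$ preserves every set $\cS_l$ and every window. Hence it preserves all binary digits, and $\tau'=\tau$. The number of local permutations is $(q!)^{n/q}$, which lies between $(q/e)^n$ and $q^n$. By these facts and (\ref{eqhad}), every combination $F=\sum_\tau c_\tau F_\tau$ with $\max_\tau|c_\tau|=1$ satisfies (i) and (ii).

It remains to choose the coefficients. Apply (\ref{eqsum}) to every factor and obtain
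\begin{equation}\label{eqexp}
F(A+E)=\sum_{{\bf I},{\bf J}}F_{{\bf I},{\bf J}}(A)\prod_{l=1}^k\det E(\cI_l,\cJ_l).
\end{equation}
Here ${\bf I}=(\cI_l)_l$ and ${\bf J}=(\cJ_l)_l$ range over the $k$-tuples of index sets with $\cI_l\subseteq\cS_l$ and $|\cJ_l|=|\cI_l|$, and
$$F_{{\bf I},{\bf J}}(A)=\sum_{\tau:\ \cJ_l\subseteq\tau(\cS_l)\text{ for all }l}\pm c_\tau\prod_{l=1}^k\det A(\cS_l\setminus\cI_l,\tau(\cS_l)\setminus\cJ_l).$$
In the last sum replace each minor by its polynomial $\Psi$ from Definition \ref{deford}. The result has degree at most $k$ in each variable. So it has at most $(k+1)^t$ coefficients, and each of them is a linear form in the unknowns $c_\tau$.

Require that all these coefficients vanish for all pairs $({\bf I},{\bf J})$ with $\sum_l|\cI_l|<n$. There are at most $(\sum_{j\le n}\binom{kn}j)^2\le(ek)^{2n}$ such pairs. For $k\ge32$, the logarithm of the number of equations is therefore at most
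$$t\log(k+1)+2n\log(ek)\le nk/2+2n\log(ek)<n\log(q/e).$$
Thus there are fewer equations than unknowns. Choose a solution with $\max_\tau|c_\tau|=1$.

Now let $A\in\cY$. Each term of $F_{{\bf I},{\bf J}}(A)$ is a product of exactly $k$ minors, counting the empty ones. Hence $F_{{\bf I},{\bf J}}(A)$ is $c^k$ times a value of the polynomial just considered, and only the terms with $\sum_l|\cI_l|\ge n$ survive in (\ref{eqexp}). There are at most $2^{kn/2}2^{kn}=q^{3n/2}$ terms. Under the assumptions of (iii), inequality (\ref{eqhad}) bounds each of them by $q^n2^{kn/2}\nu(E)^n=q^{3n/2}\nu(E)^n$.
\end{proof}

\section{Approximation of the interpolation matrix by sets of small order}\label{smiss}

\subsection{A polynomial model of the interpolation matrix}

Next we replace $L({\bf y})$ by a polynomial matrix that is very close to it on a small cube, grows moderately, and passes through all local permutation matrices.

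\begin{lemma}\label{lemodel}
Let $4\le q=2^k\le n$, let $d\ge7q$ be an integer, and let ${\bf y}^0+[0,\delta]^n\subseteq[-1,1]^n$. There is a matrix $\tilde L({\bf z})$, whose $i$th row is a polynomial of degree less than $2d$ in $z_i$ alone, such that

(i) $\nu(\tilde L({\bf z})-L({\bf y}^0+{\bf z}))\le\delta^d$ for ${\bf z}\in[0,\delta]^n$;

(ii) $\nu(\tilde L({\bf z}))\le2^{28q}$ for all complex ${\bf z}$ with $\max_i|z_i|\le2q$;

(iii) for each local $\tau$ we have $\tilde L({\bf z})=I_\tau$ at some point with $\max_i|z_i|\le q$.
\end{lemma}

\begin{proof}
Let the $i$th row be the Hermite interpolant of $z\mapsto\ell(i+y_i^0+z)$ at the following $d+q$ nodes: the point 0 taken $d$ times, and the points $j-i-y_i^0$ for all $j$ in the window of $i$. All nodes lie in $[-q,q]$. The choice $z_i=\tau(i)-i-y_i^0$ proves (iii).

By Fact \ref{fahg} and (\ref{eqder}), for $|z|\le2q$ the interpolant has norm at most
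$$\sum_{a\ge0}(2\pi)^a(3q)^a/a!=e^{6\pi q}\le2^{28q}.$$
A point $z\in[0,\delta]$ is within distance $q$ of the last $q$ nodes, because $|y_i^0+z|\le1$. So the error at $z$ is at most $(2\pi)^{d+q}q^q\delta^d/(d+q)!$. This proves (i), since $(d+q)!\ge(d/e)^dd^q\ge(2\pi)^d(2\pi q)^q$.
\end{proof}

\subsection{The probability of a close approximation}

All cubes below have edges parallel to the coordinate axes.\footnote{For an arbitrary set $\cY$, probability means outer probability. The events of Part III are semialgebraic conditions on the knots and hence are measurable.}

\begin{theorem}\label{thmiss}
Let $k\ge32$, $q=2^k\le n$, $h\ge1$, and $\log(1/\eta)\ge q^2h$. Let $\cY$ have order at most $nk/(3\log k)$. Let ${\bf y}$ be uniform in a cube that lies in $[-1,1]^n$ and has side at least $1/q$. Then the probability that $\|A-L({\bf y})\|\le\eta$ for some $A\in\cY$ is at most $2^{-hn}$.
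\end{theorem}

\begin{proof}
Divide the cube into congruent cubes of side $\delta$, where $2^{-33kh}\le\delta\le2^{-32kh}$. It is enough to prove the bound for each of them, say for ${\bf y}^0+[0,\delta]^n$. Write $d=70qk$. Then $\delta\le1/q$. Also $\eta\le\delta^d$, because $33\cdot70\,k^2\le q$.

Take $F$ from Theorem \ref{thaux} and $\tilde L$ from Lemma \ref{lemodel}, and write
$$Q({\bf z})=F(\tilde L({\bf z}))=\sum_\gamma b_\gamma{\bf z}^\gamma.$$
This polynomial has degree at most $2kd$ in each variable, and so it has at most $(2kd+1)^n\le2^{qkn}$ terms.

First we find a coefficient that is not too small and belongs to a monomial of low total degree $|\gamma|$. By Theorem \ref{thaux}(ii) and Lemma \ref{lemodel}(iii), we have $|Q({\bf z})|=1$ at a point with $\max_i|z_i|\le q$. Hence
$$|b_\gamma|\,q^{|\gamma|}\ge2^{-qkn}\quad\text{for some }\gamma.$$
By Theorem \ref{thaux}(i) and Lemma \ref{lemodel}(ii), we have $|Q|\le q^n2^{14qkn}\le2^{15qkn}$ on the polydisc of radius $2q$. Cauchy's inequality gives $|b_\gamma|(2q)^{|\gamma|}\le2^{15qkn}$, and so $|\gamma|\le16qkn$. Consequently the rescaled polynomial $Q(\delta{\bf z})$ has a coefficient $b=b_\gamma\delta^{|\gamma|}$ with
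$$|b|\ge2^{-qkn}(\delta/q)^{16qkn}\ge\delta^{33qkn}.$$

Now suppose that ${\bf z}\in[0,\delta]^n$ and $\|A-L({\bf y}^0+{\bf z})\|\le\eta$ for some $A\in\cY$. Then $\nu(A)\le2$ and $\nu(\tilde L({\bf z})-A)\le2\delta^d\le1$. Theorem \ref{thaux}(iii) implies that
$$|Q({\bf z})|\le(2q^3\delta^d)^n\le\delta^{(d-4)n}\le\delta^{dn/2}|b|.$$
Apply Lemma \ref{lesmall} to the rescaled polynomial with the degree bound $2kd$. It shows that the last inequality has probability at most
$$\big(5\,\delta^{1/(8k)}\big)^n\le(5\cdot2^{-4h})^n\le2^{-hn}.\qedhere$$
\end{proof}

\begin{corollary}\label{comiss}
For each $\rho>0$ there is $x_0$ with the following property. Let $h\ge1$ and $x_0\le x\le\min\{n,\log(1/\eta)/h\}$. Let $\cY$ be a union of at most $2^{hn}$ sets of $n\times n$ matrices, each of order at most $n\lambda(x)/10$. Let ${\bf y}$ be uniform in a cube that lies in $[-1,1]^n$ and has side at least $\rho$. Then the probability that $\|A-L({\bf y})\|\le\eta$ for some $A\in\cY$ is at most $2^{-hn}$.
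\end{corollary}

\begin{proof}
Write $k=\lfloor\frac13\log x\rfloor$ and $q=2^k$. For large $x$ we have $k\ge32$, $1/q\le\rho$, $2q^2\le x$, and $k/(3\log k)\ge\lambda(x)/10$. Apply Theorem \ref{thmiss} to each set, with $2h$ in place of $h$, and add the probabilities.
\end{proof}

\parthead{PART III: THE LOWER BOUNDS}

\section{Computations with well-conditioned matrices}\label{swell}

\begin{theorem}\label{thwell}
There is an absolute constant $x_1$ with the following property. Let $r=1$ in Definition \ref{defknots}. Let $M$ denote one of the matrices $V$, $C$, $V^T$, $C^T$ or one of their inverses, and write $p=\log(1/\xi)$.

(i) Let $h\ge1$ and $x=\min\{n,p/h\}\ge x_1$. Fix, independently of ${\bf y}$, at most $2^{hn}$ schemes with at most $n\lambda(x)/25$ parameters each. With probability at least $1-2^{-hn}$, none of them realizes a matrix $A$ such that $\|A-M\|\le\xi\|M\|$.

(ii) If $x=\min\{n,p/\log n\}\ge x_1$, then with probability at least $1-2^{-n}$,
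$$\alpha_\xi(M)\ge\bar\alpha_\xi(M)\ge\frac{n\log x}{100\log\log x}.$$
\end{theorem}

\begin{proof}
(i) Suppose that $\|A-M\|\le\xi\|M\|$. By Lemma \ref{lecond}, $\kappa(M)\le6$. Since $\xi\le1/12$, the matrix $A$ is nonsingular and $\|A^{-1}-M^{-1}\|\le12\xi\|M^{-1}\|$. After inversion and transposition, where needed, we obtain a matrix $A'$ such that $\|A'-M'\|\le12\xi\|M'\|$ for $M'=V$ or $M'=C$.

By (\ref{eqfac}), $L({\bf y})=\Lambda M'U'$ for a diagonal matrix $\Lambda$ with $\kappa(\Lambda)\le2$ and a fixed unitary matrix $U'$. Hence
$$\|\Lambda A'U'-L({\bf y})\|\le12\,\xi\,\kappa(\Lambda)\,\|L({\bf y})\|\le36\,\xi.$$
By Lemmas \ref{lesch} and \ref{leclos}, the matrices $\Lambda A'U'$ that arise from one scheme lie in a set independent of ${\bf y}$, of order at most $n\lambda(x)/25+n$. For large $x$ this is at most $n\lambda(\sqrt x)/10$. Apply Corollary \ref{comiss} with $\eta=36\xi$, $\rho=1/8$, and $\sqrt x$ in place of $x$.

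(ii) Write $h=6\log n\log x$. By Lemma \ref{lelin}, at most $2^{hn}$ schemes serve all programs with at most $n\lambda(x)/100$ operations. For large $x$ we have $x'=\min\{n,p/h\}\ge\sqrt x$, and so these schemes have at most $n\lambda(x)/50\le n\lambda(x')/25$ parameters. Apply part (i), increasing $x_1$ if necessary.
\end{proof}

For $\xi=n^{-c}$ with a large constant $c$, part (ii) shows that the cost per knot must grow without bound with $c$, although it does not show that it grows with $n$. Part (i) does show this if the choice of the wiring is paid for.

\begin{corollary}\label{cotree}
Let $M$ be as in Theorem \ref{thwell}, and let $x_1^2\le p\le n$. Suppose that an algorithm selects a wiring by asking arbitrary yes/no questions about the knots, and then sets the constants to arbitrary functions of the knots. Suppose that for every ${\bf y}$ the resulting program applies $M$ with normwise error at most $2^{-p}$. Then, for some ${\bf y}$, the algorithm asks more than $n\sqrt p$ questions or performs at least $n\lambda(p)/100$ operations.
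\end{corollary}

\begin{proof}
Otherwise it uses at most $2^{n\sqrt p}$ wirings. By Lemma \ref{lelin}(i), each gives a scheme with at most $n\lambda(\sqrt p)/25$ parameters. This contradicts Theorem \ref{thwell}(i) for $h=x=\sqrt p$.
\end{proof}

\section{Preconditioners and output-relative errors}\label{sill}

\subsection{From a preconditioner to an interpolation matrix}

Let $g$ be a power of 2 with $2\le g\le n$, and write $m=n/g$. Call an index {\em marked} if it is divisible by $g$. Let $X$ be the $n\times m$ matrix formed by the marked columns of the identity. We will use a preconditioner to recover the values of a polynomial of low degree at the marked knots from its values at the other knots. This works because a polynomial that vanishes at all unmarked knots must have substantial leading coefficients.

\begin{lemma}\label{lelead}
Let $\hat V{\bf a}=X{\bf v}$. Write ${\bf a}={\bf a}'+{\bf a}''$, where ${\bf a}'$ is supported on the first $n-m$ coordinates and ${\bf a}''$ on the last $m$. Then $\|{\bf v}\|\le12g\|{\bf a}''\|$.
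\end{lemma}

\begin{proof}
Let ${\bf b}\in\mathbb C^n$ be the coefficient vector of $(z^m-1)\sum_ja'_jz^j$. The map ${\bf a}'\mapsto{\bf b}$ is a direct sum of $m$ difference matrices of size $g\times(g-1)$, whose smallest singular value is $2\sin\frac\pi{2g}\ge2/g$. Hence $\|\hat V{\bf b}\|\ge\|{\bf a}'\|/g$ by Lemma \ref{lecond}.

On the other hand, $(\hat V{\bf b})_i=(\hat s_i^m-1)(\hat V{\bf a}')_i$. For a marked $i$ we have $|\hat s_i^m-1|\le\pi/(8g)$. For any other $i$ we have $(\hat V{\bf a}')_i=-(\hat V{\bf a}'')_i$. Since $\|\hat V\|\le3/2$, it follows that
$$\frac{\|{\bf a}'\|}g\le\frac{3\pi}{16g}\|{\bf a}'\|+3\|{\bf a}''\|.$$
Thus $\|{\bf a}'\|\le7.5g\|{\bf a}''\|$ and $\|{\bf a}\|\le8g\|{\bf a}''\|$. Finally $\|{\bf v}\|\le\frac32\|{\bf a}\|$.
\end{proof}

Let $\hat V_0$ consist of the first $m$ columns of $\hat V$. Write $\hat V_0=Z+XH$ for $H=X^T\hat V_0$. Then the marked rows of $Z$ vanish, and so $Z$ depends only on the unmarked knots. Inspection of the entries shows that
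\begin{equation}\label{eqH}
H=g^{-1/2}L_m({\bf y}')\,\Omega_m,\qquad{\bf y}'=(y_{gi}/g)_{i=0}^{m-1}.
\end{equation}

\begin{lemma}\label{leextr}
For a Hermitian positive definite $n\times n$ matrix $B$, write
$$A_B=-\sqrt g\,(X^TBX)^{-1}X^TBZ\,\Omega_m^H.$$
Then $\|A_B-L_m({\bf y}')\|\le12\,g^{3/2}\,\kappa(B^{1/2}V)\,K^{2/g-1}$.
\end{lemma}

\begin{proof}
Write $\tilde H=-(X^TBX)^{-1}X^TBZ=-(B^{1/2}X)^+B^{1/2}Z$, where $^+$ denotes the Moore--Penrose inverse. Since $B^{1/2}X$ has full column rank,
$$\tilde H-H=-(B^{1/2}X)^+B^{1/2}\hat V_0.$$
Write $G=n^{-1/2}B^{1/2}V$, so that $B^{1/2}\hat V=GR^{-1}$. Then $\|B^{1/2}\hat V_0\|\le r^{-m}\|G\|$. For any ${\bf v}$ and ${\bf a}=\hat V^{-1}X{\bf v}$, Lemma \ref{lelead} gives
$$\|B^{1/2}X{\bf v}\|=\|GR^{-1}{\bf a}\|\ge\frac{r^{m-n}\|{\bf a}''\|}{\|G^{-1}\|}\ge\frac{r^{m-n}\|{\bf v}\|}{12g\,\|G^{-1}\|}.$$
Therefore $\|\tilde H-H\|\le12g\,\kappa(G)\,r^{n-2m}$. Now use $r^{n-2m}=K^{2/g-1}$ and (\ref{eqH}).
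\end{proof}

\subsection{The cost of a preconditioner}

By Lemma \ref{lecond}, $\kappa(V)$ and $\kappa(C)$ are within constant factors of $K$, and $\kappa(S)$ is within a constant factor of $K^2$. So the next theorem covers every fixed reduction of the exponent of the condition number.

\begin{theorem}\label{thprec}
For every $\epsilon\in(0,1)$ there are positive constants $c$ and $x_2$ with the following property. In Definition \ref{defknots}, let $x=\log K/\log n\ge x_2$. Consider all matrices $P$ that satisfy one of the conditions

(a) $\kappa(PV)\le K^{1-\epsilon}$;

(b) $\kappa(PC)\le K^{1-\epsilon}$;

(c) $P$ is Hermitian positive definite and $\kappa(P^{1/2}SP^{1/2})\le K^{2(1-\epsilon)}$.

\noindent With probability at least $1-2^{-n}$, all of them satisfy
$$\min\{\alpha(P),\ \alpha(P^T),\ \alpha(P^{-1}),\ \alpha(P^{-T})\}\ge\frac{c\,n\log x}{\log\log x}.$$
For $r=1/2$ the right-hand side is $\Omega(n\log n/\log\log n)$.
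\end{theorem}

\begin{proof}
Let $g$ be the least power of 2 with $g\ge4/\epsilon$. Write $c=1/(100g)$ and $N=\lfloor cn\lambda(x)\rfloor$. Since $x\le\log K\le n$, both $K$ and $n$ are large when $x_2$ is large. Condition on the unmarked knots. Then $Z$ is fixed, and ${\bf y}'$ is uniform in a cube of side $1/(8g)$ centered at 0.

Suppose that some $P$ satisfies (a), (b), or (c), and that one of the four costs is at most $N$. In these three cases write, respectively,
$$B=P^HP,\qquad B=(P\Delta^{-1})^H(P\Delta^{-1}),\qquad B=P.$$
By (\ref{eqfac}) and Lemma \ref{lecond}, $\kappa(B^{1/2}V)\le4K^{1-\epsilon}$ in each case. Lemma \ref{leextr} then gives
\begin{equation}\label{eqclose}
\|A_B-L_m({\bf y}')\|\le48\,g^{3/2}K^{-\epsilon/2}\le\eta,\quad\text{where }\eta=K^{-\epsilon/4}.
\end{equation}

By Lemma \ref{lelin}, one of $P$, $P^T$, $P^{-1}$, $P^{-T}$ is realized by a scheme with $2N$ parameters from a fixed list of at most $2^{6n\log n\log x}$ schemes. Fix the scheme, the choice among these four matrices, and the case (a), (b), or (c). By Lemmas \ref{lesch} and \ref{leclos}, the matrix $B$ lies in a set of order at most $4N+2n$, and so does $A_B$. These sets do not depend on ${\bf y}'$. Their number is at most $12\cdot2^{6n\log n\log x}\le2^{hm}$ for $h=7g\log n\log x$.

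For large $x$ we have
$$\min\Big\{m,\frac{\log(1/\eta)}h\Big\}=\min\Big\{\frac ng,\frac{\epsilon x}{28g\log x}\Big\}\ge\sqrt x,\qquad4N+2n\le\frac{n\lambda(x)}{20g}\le\frac{m\lambda(\sqrt x)}{10}.$$
Apply Corollary \ref{comiss} to $m\times m$ matrices, with $\rho=1/(8g)$ and with $\sqrt x$ in place of $x$. The conditional probability that (\ref{eqclose}) holds for a member of one of these sets is at most $2^{-hm}\le2^{-n}$. Average over the unmarked knots.
\end{proof}

In cases (a) and (b) it matters that $P$ acts on the left, because $VR^{-1}$ is well-conditioned. Case (c) has no such asymmetry. It covers every positive definite preconditioner for the conjugate gradient method, whether it is applied by multiplication or by solving a linear system.

\subsection{Interpolation and transposed evaluation}

\begin{corollary}\label{corel}
There is an absolute constant $c>0$ with the following property. Let $r=1/2$ in Definition \ref{defknots} and let $n$ be sufficiently large. With probability at least $1-2^{-n}$, for both $M=V$ and $M=C$ and for all $\xi\in[0,1/2]$,
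$$\min\{\beta_\xi(M),\ \alpha_\xi(M^T)\}\ge\frac{c\,n\log n}{\log\log n}.$$
\end{corollary}

\begin{proof}
By Lemma \ref{lelin}, an optimal program for either problem computes a linear map ${\bf u}\mapsto A{\bf u}$. Its error bound extends to all ${\bf u}$ by continuity. For $\beta_\xi(M)$ this bound says that $\|AM-I\|\le1/2$, and so $\kappa(PM)\le3$ for $P=A$. For $\alpha_\xi(M^T)$ it says that $\|AM^{-T}-I\|\le1/2$, and so $\kappa(PM)\le3$ for $P=A^{-T}$. Apply Theorem \ref{thprec} with $\epsilon=1/2$, $K=2^n$, and $x=n/\log n$.
\end{proof}

\parthead{PART IV: UPPER BOUNDS AND CONCLUSIONS}

\section{Comparison with upper bounds}\label{supper}

Recall the remainder tree of \cite{MB72} (see also \cite{BCS97}). It evaluates a polynomial of degree $O(b)$ at $b\ge2$ points by dividing it by precomputed polynomials at $O(\log b)$ levels. Each division amounts to two multiplications by precomputed polynomials. If these are done by FFT, then only the pointwise products depend on the points, and there are $O(b)$ of them per level. Thus the algorithm has a fixed wiring, uses $O(b\log b)$ adjustable multipliers, and performs $O(b\log^2b)$ operations.

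\begin{theorem}\label{thupper} (Cf.\ \cite{PRT92}, \cite{R99}, \cite{M21}.)
Let $2\le p=\log(1/\xi)\le n$, and let $M=V$ or $M=C$ in Definition \ref{defknots}. A single scheme with $O(n\log p)$ parameters realizes, for every ${\bf y}$, a matrix $A$ such that $\|(A-M){\bf u}\|\le\xi\|M{\bf u}\|$ for all ${\bf u}$. Moreover
$$\alpha_\xi(M)=O(\alpha(\Omega_n)+n\log^2p).$$
\end{theorem}

\begin{proof}
First we approximate $L({\bf y}){\bf u}$. Compute the $n$-periodic function $\ell(z){\bf u}$ at all $z\in\frac1{16}\mathbb Z$. This is a fixed linear map, and it costs 17 DFTs and $O(n)$ further operations. Let $b$ be the least power of 2 with $b\ge p$, and write $d=16b$. For each block of indices $jb\le i<(j+1)b$, interpolate the function by a polynomial in $z$ at the $d$ nodes $jb-\frac12+\frac a{16}$, $0\le a<d$. This is again a fixed linear map, of cost $O(b\log^2b)$ per block. Evaluate the interpolant at the $b$ points $i+y_i$ of the block by a remainder tree. Altogether we use $O(n\log b)$ parameters and $O(\alpha(\Omega_n)+n\log^2b)$ operations.

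Let $L'$ be the matrix so computed. The point $i+y_i$ lies between the extreme nodes of its block, and so the product of its distances to the $d$ nodes is at most $d!/16^d$. All these nodes are within distance $b$ of $i$. By Fact \ref{fahg}, the matrix $L({\bf y})-L'$ is the product of a diagonal matrix of norm at most $16^{-d}$ and a mean of matrices $L({\bf z})D^d$ with $\max_i|z_i|\le b$. By (\ref{eqder}),
$$\|L({\bf y})-L'\|\le e^{2\pi b}(2\pi/16)^{16b}\le2^{-12b}\le\xi/4.$$
Substitute $L'$ for $L({\bf y})$ in $V=\sqrt n\,L({\bf y})\Omega_nR$ and in $C=\Delta^{-1}VU^H$. This adds at most $n$ parameters, two DFTs, and $O(n)$ operations. Since $\|L({\bf y})^{-1}\|\le2$ and $\kappa(\Delta)\le2$, the output-relative error is at most $\xi$.
\end{proof}

Hence, for $V$ and $C$ and a single scheme, Theorem \ref{thwell}(i) is sharp up to a factor of order $\log\log p$.

For a nonsingular matrix, transposition changes the exact cost by at most a constant factor and $O(n)$ further operations (cf.\ \cite{BCS97}). This principle fails for output-relative approximation. To show this we use the theorem of the preprint \cite{O26} that the exact DFT of every length $n$ can be computed with $O(n(\log n)^{1-10^{-13}})$ complex operations and unrestricted constants. Nothing else in our paper depends on that theorem.

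\begin{corollary}\label{cosep}
Let $M$ be $V$ or $C$, with $r=1/2$ and with knots for which Corollary \ref{corel} holds. Let $\xi\le1/2$ and $\log(1/\xi)=O(\log n)$. Given the cited theorem of \cite{O26},
$$\alpha_\xi(M)=O\big(n(\log n)^{1-10^{-13}}\big),$$
and the ratios $\alpha_\xi(M^T)/\alpha_\xi(M)$ and $\beta_\xi(M)/\alpha_\xi(M)$ tend to infinity with $n$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thupper} with the tolerance $\min\{\xi,1/4\}$, for which $\log^2p=O((\log\log n)^2)$. Compare the result with Corollary \ref{corel}.
\end{proof}

\section{Conclusions}\label{sconc}

A knot-independent transformation of matrix structure, followed by a hierarchical format with fixed wiring, cannot apply all well-conditioned Vandermonde or CV matrices in linear time once the accuracy grows. For our matrices and for $p\le n$ bits, the least number of knot-dependent multipliers per knot lies between $\log p/\log\log p$ and $\log p$, up to constant factors. In the output-relative measure of \cite{P15}, interpolation and transposed evaluation require $\Omega(n\log n/\log\log n)$ operations in the worst case even for $\xi=1/2$, because this is already the cost of a weak left preconditioner.

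Three questions remain open. The first is whether the factor $\log\log p$ can be removed; it comes from the count $(k+1)^t$ in the proof of Theorem \ref{thaux}. The second is whether the normwise cost $\bar\alpha_\xi(C)$ is superlinear for a fixed polynomial tolerance when the wiring may depend on the knots at no charge. In that case our union bound over the wirings is too weak. The third is to replace our random knots by explicit ones.

\end{document}
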